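\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sz}{\mathrm{size}}
\newcommand{\Find}{\textsc{Find}}
\newcommand{\eps}{\varepsilon}

\title{Online Machine Minimization for Unit Jobs with $D$ Resources\\ Has Competitive Factor $\Theta(\sqrt{D})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online machine minimization when every machine has $D$ resources, and jobs may share a machine if their demand vectors fit together. Time is slotted, and jobs have arbitrary arrival times and hard deadlines. For unit execution times we prove that the optimal competitive factor is $\Theta(\sqrt D)$. The upper bound is deterministic and does not depend on the number of jobs or on the time horizon. The lower bound holds even for randomized algorithms that are told in advance how many machines suffice. The usual reduction to a single resource loses a factor of order $D$.

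For arbitrary integer execution times, with preemption and migration, we prove the corresponding result for faster machines. Speed $\Theta(\sqrt D)$ is necessary and sufficient to meet all deadlines online on $m$ machines, whenever a slotted offline schedule meets them on $m$ machines of unit speed. For every fixed $D$, the algorithms run in time polynomial in the input size and the number of slots.
\end{abstract}

\section{Introduction}

In online machine minimization, jobs with hard deadlines arrive over time and must all be completed on as few machines as possible. Kao, Chen, Rutter, and Wagner~\cite{KCRW} studied the case of unit jobs. They corrected a claim of Shi and Ye~\cite{SY} and placed the optimal competitive factor between $2.09$ and $5.2$. Devanur et al.~\cite{DMPY} showed that it equals $e$, which also follows from work of Bansal, Kimbrel, and Pruhs~\cite{BKP}.

With arbitrary execution times and no preemption, no constant factor is possible~\cite{Saha}. With preemption, Phillips et al.~\cite{PSTW} proved that doubling the speed of the machines suffices to meet all deadlines online. If only the number of machines may grow, factors $O(\log m)$ and $O(\log\log m)$ were obtained in~\cite{CMS} and~\cite{IMPS}, where $m$ is the optimum.

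In these results a machine is a single resource. A server, however, has processors, memory, bandwidth, and other resources, and it runs any set of jobs whose demands fit. This model goes back to Garey and Graham~\cite{GG}. Assigning the jobs of one time slot to machines is then the vector bin packing problem.

The classical guarantees in this model are linear in the number $D$ of resources. List scheduling has factor $D+1$ for the makespan of independent jobs~\cite{GG}, and First Fit has asymptotic factor $D+0.7$~\cite{GGJY}. For several online problems this is essentially unavoidable. If every vector must be placed on arrival, there is a lower bound of $\Omega(D^{1-\eps})$~\cite{ACKS}. For the makespan with precedence constraints there is a lower bound of $(D-1)/2$~\cite{DS}. Much better factors are known when machines may be overloaded~\cite{IKKP}, which we do not allow. For jobs with deadlines, replacing each vector by its largest coordinate loses a factor $O(D)$, and we know of no better published bound.

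\paragraph{Our Focus and Contribution.}
We determine how the cost of not knowing future arrivals grows with the number of resources. For unit jobs in slotted time we give:
\begin{itemize}
\item a lower bound of $\lfloor\sqrt D\rfloor/12$ on the competitive factor of every online algorithm, randomized or not (Theorem~\ref{thm:lower}), and
\item a deterministic $O(\sqrt D)$-competitive algorithm, with no additive term (Theorem~\ref{thm:machines}).
\end{itemize}
For preemptive, migratory jobs with arbitrary integer execution times, the same arguments show that the speed needed to meet all deadlines is $\Theta(\sqrt D)$, for every number of machines (Theorems~\ref{thm:lower} and~\ref{thm:speed}). We do not prove a bound for such jobs without extra speed. The bounds also hold for machines that run at most $D$ jobs at once under arbitrary downward-closed compatibility constraints (Corollary~\ref{cor:batch}).

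Our constants are large and we have not optimized them. The running time is polynomial in the input size and the number of slots for every fixed $D$. It cannot also be polynomial in $D$ unless $\mathrm P=\mathrm{NP}$, because a single slot encodes the coloring of a graph with $D$ vertices~\cite{CK,Zuckerman}.

The algorithm groups jobs into sets that can run together, and passes each set on as one unit job of the problem in~\cite{KCRW}. Measure a job by its largest demand, so that a machine holds weight at most $D$. Sets of weight about $\sqrt D$ per machine are efficient enough to be run. Once no such set is waiting, the offline schedule can process only weight $O(\sqrt D)$ per machine and slot from the waiting jobs, so these can be packed crudely. Removing large compatible sets first is a familiar idea from approximate graph coloring. The difficulty here is that the accounting must hold in every time interval, although an efficient set may mix very different deadlines. We resolve this by using geometrically growing thresholds on consecutive ranges of deadlines.

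The lower bound nests a choice between serving jobs now and waiting for a better opportunity. Recursions of this kind were used for set cover with delays or deadlines by Azar et al.~\cite{ACKT} and by Touitou~\cite{Touitou}. We express conflicts through one large coordinate and many tiny ones, as in the reduction from coloring~\cite{CK}. This lets $L$ levels of recursion share only $L^2$ resources.

\section{Notations, Problem Model, and Preliminary Statements}

\subsection{Job Model}

Time consists of slots $0,1,2,\dots$, and $[a,b)$ denotes the slots $a,\dots,b-1$. A job $j$ has an integer arrival time $a_j\ge0$, an integer deadline $d_j$, an integer execution time $1\le c_j\le d_j-a_j$, and a demand vector $v_j\in[0,1]^D$. Its \emph{window} is $[a_j,d_j)$. It is a \emph{unit job} if $c_j=1$.

A set of jobs is \emph{compatible} if its demands sum to at most $1$ in every coordinate. A machine runs one compatible set at a time.

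\subsection{Job Scheduling}

A \emph{round} on $m$ machines is a set of jobs that can be partitioned into at most $m$ compatible sets. A schedule with integer \emph{speed} $\sigma$ executes at most $\sigma$ rounds in each slot, one after another. It is \emph{feasible} if every job $j$ occurs in exactly $c_j$ rounds, all inside its window. Thus a job may be preempted and migrated between rounds, and it never runs in parallel with itself.

We write $\OPT(\J)$ for the least number of machines on which the job set $\J$ has a feasible schedule with speed $1$. For unit jobs, speed $\sigma$ on $m$ machines is equivalent to speed $1$ on $\sigma m$ machines.

We call a unit job \emph{exclusive} if it occupies a whole machine. This is the model of~\cite{KCRW}, for which we recall the guarantee of the earliest-deadline-first (EDF) rule.

\begin{lemma}[cf.\ {\cite[Lemmas 1 and 2]{KCRW}}]\label{lem:edf}
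Suppose that, for every $n$, each interval of $n$ slots contains the windows of at most $\sigma n$ exclusive unit jobs. Then EDF, running up to $\sigma$ jobs per slot, meets all deadlines.
\end{lemma}

\begin{proof}
Let $b$ be the first missed deadline. Let $a$ be minimal such that every slot of $[a,b)$ runs $\sigma$ jobs with deadline at most $b$. By minimality, all jobs with deadline at most $b$ that arrived before $a$ were run before $a$. So the $\sigma(b-a)$ jobs run in $[a,b)$ and the missed job all have their windows in $[a,b)$, a contradiction.
\end{proof}

\subsection{Online Job Scheduling}

An online algorithm learns a job, with all its parameters, at the beginning of slot $a_j$. It must meet every deadline. Let $\J(t)$ be the set of jobs with $a_j\le t$.

\begin{definition}
An online algorithm with speed $1$ is \emph{$c$-competitive} if it uses at most $c\cdot\OPT(\J)+x$ machines on every $\J$, where $x$ does not depend on $\J$. For a randomized algorithm we take the expected number of machines on a fixed input.
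\end{definition}

Our lower bound allows any $x$, and our upper bound has $x=0$.

\subsection{Weights and Pieces}\label{sec:pieces}

The \emph{weight} of job $j$ is $w_j=\|v_j\|_\infty\in[0,1]$. Apart from its running time, our upper bound uses only the following properties.
\begin{itemize}
\item[(W1)] Every subset of a compatible set is compatible.
\item[(W2)] Every set of total weight at most $1$ is compatible.
\item[(W3)] Every compatible set has total weight at most $D$.
\end{itemize}
Property (W3) holds because $\sum_j\|v_j\|_\infty\le\sum_j\|v_j\|_1\le D$ for a compatible set.

We split job $j$ into $c_j$ unit \emph{pieces}. They all arrive at $a_j$, and their deadlines are $d_j-c_j+1,\dots,d_j$. A feasible schedule with speed $1$ executes $j$ for the $k$-th time before time $d_j-c_j+k$, so it executes every piece inside its window. Conversely, executing all pieces inside their windows completes all jobs.

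Fix a number $m$ of machines. A piece of job $j$ has \emph{size} $w_j/m$, and $\sz(X)$ is the total size of a set $X$ of pieces. A set of pieces is a \emph{round} if they belong to distinct jobs and these jobs form a round. By (W1) and (W3), subsets of rounds are rounds, and every round has size at most $D$.

\subsection{Technical Helper Lemmas}

\begin{lemma}[Crude packing]\label{lem:crude}
A set $X$ that contains at most $q$ pieces of each job can be partitioned, in polynomial time, into at most $2\,\sz(X)+q$ rounds.
\end{lemma}

\begin{proof}
Process the pieces by non-increasing weight. Put each piece into the first round that contains no piece of its job and has a machine whose total weight would stay at most $1$. Open a new round if there is none. By (W2), the resulting sets are rounds.

Suppose that the last round was opened by a piece of weight $w$. At most $q-1$ earlier rounds contained a piece of the same job. In each other earlier round, every machine had weight greater than $1-w$. Such a machine was nonempty, so its weight was also at least $w$, and hence greater than $1/2$. Each of these rounds has size greater than $1/2$, so there are at most $2\,\sz(X)$ of them.
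\end{proof}

\begin{lemma}[Finding a large round]\label{lem:find}
There is a procedure $\Find(X,\tau)$ that either returns a round $R\subseteq X$ with $\sz(R)\ge\tau$, or fails. It fails only if every round contained in $X$ has size less than $3\tau$. For demand vectors of fixed dimension it runs in polynomial time.
\end{lemma}

\begin{proof}
Keep one piece of every job that occurs in $X$. Fill the $m$ machines in turn, each with a compatible set of remaining jobs that has at least half of the maximum possible weight. This is a $D$-dimensional knapsack problem, which has a polynomial-time approximation scheme for fixed $D$~\cite{FC}. Let $R$ be the resulting round, and return it if $\sz(R)\ge\tau$.

Let $R^*\subseteq X$ be any round. The jobs on the $i$-th machine of $R^*$ that do not occur in $R$ were available when our $i$-th machine was filled. Their weight is therefore at most twice the weight on that machine. Summing over $i$, and adding the jobs common to both rounds, gives $\sz(R^*)\le3\,\sz(R)$.
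\end{proof}

\section{Problem Complexity}

All jobs in this section are unit jobs. We first explain why the method for one resource does not extend, and then prove the lower bound.

\subsection{Why the Known Approach Fails}

The analysis in~\cite{KCRW} estimates the optimum by the density of the workload, serves jobs by EDF, and reduces the general case to a universal deadline. None of the three steps carries over.

\emph{Density.} Take $D$ jobs with window $[0,1)$, where job $i$ demands $1$ of resource $i$ and $1/D$ of each other resource. Every resource has total demand less than $2$, but no two jobs are compatible. So the density underestimates the optimum by a factor greater than $D/2$.

\emph{EDF.} For each $i\le D$, release at time $0$ a class of $D$ jobs with deadline $D+i$. Each demands all of resource $i$ and nothing else. One machine suffices. Now consider a schedule on $M<D$ machines that never runs a job while leaving one with an earlier deadline waiting. In one slot it serves at most two classes, and hence at most $2M$ jobs. It must serve $D^2$ jobs in $2D$ slots, so $M\ge D/4$.

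\emph{A universal deadline.} This case admits factor $4$ for every $D$, so by the theorem below it is not the worst case. Number the slots $1,2,\dots$ backwards from the deadline. For $k\ge1$, the jobs that arrive in slots $2^k+1,\dots,2^{k+1}$ can be partitioned into at most $2^{k+1}\OPT$ compatible sets. Compute an optimal partition and spread it over slots $2^{k-1}+1,\dots,2^k$. The jobs that arrive in slots $1$ and $2$ run in slot $1$, on at most $2\,\OPT$ machines.

\subsection{Lower Bound on the Competitive Factor}

Let $D\ge4$ and $m\ge1$, and put
\[
L=\lfloor\sqrt D\rfloor,\qquad H=2^{L+1},\qquad \eps=\frac1{L^2(L+1)}.
\]
We use $L^2$ resources, indexed by pairs $(\ell,i)\in\{1,\dots,L\}^2$.

The interval $[0,H)$ is the only \emph{block} of level $1$. For $\ell<L$, the two halves of a block of level $\ell$ are blocks of level $\ell+1$. All block lengths are divisible by $4$. For every block $B$ choose an index $\beta(B)\in\{1,\dots,L\}$, uniformly and independently.

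For every block $B$ and every $i\le L$, the job set $\J^*$ contains $m|B|/4$ jobs of \emph{type} $(B,i)$, each with window $B$. If $B$ has level $\ell$, such a job has the following demands, and no others.
\begin{itemize}
\item It demands $1-L\eps$ of resource $(\ell,i)$.
\item For every block $B'$ of level $\ell'<\ell$ whose first half contains $B$, it demands $\eps$ of each of the resources $(\ell',1),\dots,(\ell',L)$.
\item For every block $B'$ of level $\ell'<\ell$ whose second half contains $B$, it demands $(L+1)\eps$ of resource $(\ell',\beta(B'))$.
\end{itemize}
During the first half of $B$, a job of $B$ can share its machine with only $L$ jobs of deeper levels. During the second half, type $(B,\beta(B))$ conflicts with every deeper job, while the other types of $B$ conflict with none. No job that arrives before the midpoint of $B$ depends on $\beta(B)$.

\begin{lemma}\label{lem:opt}
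For every choice of the indices, $\OPT(\J^*)\le m$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_L$ be the blocks that contain slot $t$. Each of the $m$ machines acts as follows.
\begin{itemize}
\item If $t$ is even, it runs one job of type $(B_\ell,\beta(B_\ell))$ for every $\ell$ such that $t$ is in the first half of $B_\ell$.
\item If $t$ is odd, it runs one job of each type $(B_\ell,i)$ with $i\ne\beta(B_\ell)$, for every $\ell$ such that $t$ is in the second half of $B_\ell$.
\end{itemize}
Each type $(B,i)$ is served in $|B|/4$ slots, so all jobs are completed. It remains to check the load on a resource $(\ell,i)$ of one machine.

If the machine holds no job of type $(B_\ell,i)$, it holds at most $L^2$ jobs, each demanding at most $(L+1)\eps$ of this resource. The load is at most $1$.

Suppose that it does hold such a job. If $t$ is even, then $t$ is in the first half of $B_\ell$, and there are at most $L-1$ other jobs, each demanding at most $\eps$. If $t$ is odd, then $t$ is in the second half and $i\ne\beta(B_\ell)$, so no other job on the machine uses the resource. In both cases the load is at most $1$.
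\end{proof}

Consider any feasible schedule. Call a job of type $(B,i)$ \emph{early} if it runs in the first half of $B$. Call it \emph{trapped} if it runs in the second half and $i=\beta(B)$. Charge $1/L$ for every early job and $1$ for every trapped job.

\begin{lemma}\label{lem:charge}
The jobs that one machine runs in one slot have total charge at most $3$.
\end{lemma}

\begin{proof}
The blocks of these jobs all contain the slot, so they are nested. Since $1-L\eps>1/2$, the machine holds at most one job of each type.

If there are early jobs, take one of the smallest level $\ell$, say of type $(B,i)$. It leaves $L\eps$ of resource $(\ell,i)$. Every deeper job on the machine has its block in the first half of $B$, and so demands $\eps$ of this resource. Hence there are at most $L$ deeper jobs. There are also at most $L$ jobs of level $\ell$. The early jobs therefore have charge at most $2$.

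Suppose that there are two trapped jobs. They have different levels. Let $B$ be the larger of their blocks, and let $\ell$ be its level. The other block lies in the second half of $B$. The two jobs together demand $1-L\eps+(L+1)\eps>1$ of resource $(\ell,\beta(B))$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $D\ge4$ and $m\ge1$. For every randomized online algorithm, even one that knows $m$, there is a set of unit jobs with optimum at most $m$ on which it uses at least $m\lfloor\sqrt D\rfloor/12$ machines in expectation. Consequently, its competitive factor is at least $\lfloor\sqrt D\rfloor/12$. Likewise, an online algorithm on $m$ machines needs speed at least $\lfloor\sqrt D\rfloor/12$ to meet all deadlines of all job sets with optimum at most $m$.
\end{theorem}

\begin{proof}
Fix a block $B$, and let $f_i$ be the number of early jobs of type $(B,i)$. The vector $(f_1,\dots,f_L)$ is determined before the midpoint of $B$, so it is independent of $\beta(B)$. The expected charge of the jobs of $B$ is therefore
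\[
\mathbb E\Big[\frac1L\sum_{i=1}^Lf_i+\frac{m|B|}4-f_{\beta(B)}\Big]=\frac{m|B|}4 .
\]
The blocks of each level partition $[0,H)$, so the expected total charge is $mLH/4$.

If the algorithm uses $M$ machines, the total charge is at most $3MH$ by Lemma~\ref{lem:charge}. Hence $\mathbb E[M]\ge mL/12$, and this also holds for some fixed choice of the indices. Lemma~\ref{lem:opt} gives the first claim. Since $m$ is arbitrary, an additive constant does not help. The claim on speed follows because, for unit jobs, speed $\sigma$ on $m$ machines is equivalent to $\sigma m$ machines.
\end{proof}

\section{$O(\sqrt D)$-Competitive Packing-via-Weight}

We first assume that a number $m\ge\OPT(\J)$ is given, and we allow arbitrary execution times. Pieces, sizes, and rounds are as in Section~\ref{sec:pieces}. Put
\[
K=\lceil\sqrt D\rceil\qquad\text{and}\qquad\sigma=40000\,K .
\]

\paragraph{The \emph{packing-via-weight$(m)$} algorithm.}
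The algorithm forms rounds and \emph{emits} them, each with a window. A piece is \emph{pending} from its arrival until it is emitted in some round. In slot $t$, after the new pieces have arrived, the algorithm performs three steps.

\begin{enumerate}
\item \textbf{Inspection.} For every power of two $N\ge1$ that divides $t$, let $P$ denote the set of currently pending pieces with deadline in $[t+N,t+2N)$.
\begin{enumerate}
\item As long as $\Find(P,K)$ returns a round, emit it with window $[t,t+N)$ and remove it from $P$.
\item If now $\sz(P)>12KN$, or if $N=1$, partition $P$ by Lemma~\ref{lem:crude} and emit all resulting rounds with window $[t,t+N)$.
\end{enumerate}

\item \textbf{Sweep.} Let $T_0=t+1$, and run stages $k=1,2,\dots$ as follows. Stage $k$ starts with $T=T_{k-1}$. It repeatedly calls $\Find$, with threshold $2^kK$, on the pending pieces whose deadlines $d$ satisfy $T_{k-1}\le d\le T$.
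\begin{itemize}
\item If the call returns a round, emit it with window $[t,T_{k-1})$. If this is the $K$-th round of the stage, set $T_k=T$ and go to stage $k+1$.
\item If the call fails and some pending piece has deadline greater than $T$, increase $T$ by one.
\item If the call fails and there is no such piece, set $T_k=\infty$ and end the sweep.
\end{itemize}

\item \textbf{Execution.} Among the emitted rounds that have not been executed, execute up to $\sigma$ whose windows end first.
\end{enumerate}

Only finitely many sets $P$ are nonempty. The sweep terminates because no round has size greater than $D$. The window of an emitted round starts in the current slot and lies inside the window of each of its pieces. Step 1(b) with $N=1$ ensures that a piece with deadline $d$ is emitted by slot $d-1$.

\paragraph{Feasibility of \emph{packing-via-weight$(m)$}.}
Step 3 is EDF with the emitted rounds as exclusive unit jobs. By Lemma~\ref{lem:edf}, it suffices to show that every interval of $n$ slots contains the windows of at most $\sigma n$ emitted rounds.

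Fix a feasible offline schedule with speed $1$ on $m$ machines, and let $t^*(u)$ be the slot in which it executes piece $u$. The pieces with a common value of $t^*$ form a round. We call $u$ \emph{overdue} if it is still pending at the end of slot $t^*(u)$. The algorithm does not know which pieces are overdue.

In the following lemmas, $a$ is any integer and $n$ is a positive integer. Nothing happens in negative slots. We begin by bounding the work that an interval inherits from the past.

\begin{lemma}[Inherited work]\label{lem:old}
Let $X$ be the set of pieces with deadline at most $a+n$ that are emitted in slot $a$ or later.
\begin{itemize}
\item[(i)] The pieces of $X$ that arrive at time $a-4n$ or earlier have total size at most $48Kn$.
\item[(ii)] $\sz(X)\le53K^2n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N$ be the power of two with $n<N\le2n$. Consider a piece as in (i). Its deadline $d$ satisfies $a<d\le a+n$. Put $x=N(\lfloor d/N\rfloor-1)$, so that $x+N\le d<x+2N$. Then
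\[
a-4n<d-2N<x\le d-N<a .
\]
Thus the piece belonged to the set $P$ inspected in slot $x$ for this $N$, and it was still pending afterwards. The pieces that survive one inspection have total size at most $12KN\le24Kn$. Since $d$ ranges over fewer than $N$ consecutive integers, $x$ takes at most two values. This proves (i).

Every other piece of $X$ has $t^*\in[a-4n,a+n)$. These pieces lie in $5n$ offline rounds, so their size is at most $5Dn$. Hence $\sz(X)\le48Kn+5Dn\le53K^2n$.
\end{proof}

The next lemma describes the sweep. For all deadline thresholds at once, it bounds both the rounds that the sweep creates and the rounds that it leaves behind, in terms of the size that it removes. For $b>t$, let $G_t(b)$ be the total size of the pieces with deadline at most $b$ that are emitted by the sweep of slot $t$. Put
\[
\Phi_t(b)=K+\frac{G_t(b)}K .
\]

\begin{lemma}[Sweep]\label{lem:sweep}
For every slot $t$ and every integer $b>t$:
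\begin{itemize}
\item[(i)] The sweep of slot $t$ emits at most $\Phi_t(b)$ rounds with window inside $[t,b)$.
\item[(ii)] After the sweep, every round that consists of pending pieces with deadline at most $b$ has size at most $12\,\Phi_t(b)$.
\end{itemize}
\end{lemma}

\begin{proof}
The sequence $T_0,T_1,\dots$ is non-decreasing, starts at $t+1$, and ends with $\infty$. Let $k\ge1$ be the index with $T_{k-1}\le b<T_k$. We claim that
\begin{equation}\label{eq:stage}
2^{k-1}K\le\Phi_t(b).
\end{equation}
This is clear for $k=1$. If $k\ge2$, then stage $k-1$ emitted $K$ rounds of size at least $2^{k-1}K$, and all their pieces have deadline at most $T_{k-1}\le b$. So $G_t(b)\ge2^{k-1}K^2$, which gives~\eqref{eq:stage}.

A round of stage $i$ has window $[t,T_{i-1})$, which lies in $[t,b)$ only if $i\le k$. There are at most $kK\le2^{k-1}K$ such rounds. This proves (i).

For (ii), let $R$ be such a round. For $1\le i\le k$, let $R_i$ consist of its pieces with deadline in $[T_{i-1},T_i)$. These sets partition $R$. Suppose that $R_i$ is nonempty. Then $T_i>T_{i-1}$, and in stage $i$ the procedure $\Find$ failed on a superset of $R_i$. This happened with $T=T_i-1$ if $T_i$ is finite, and in the last call otherwise. By Lemma~\ref{lem:find}, $\sz(R_i)<3\cdot2^iK$. Therefore
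\[
\sz(R)\le3K\sum_{i=1}^k2^i<12\cdot2^{k-1}K\le12\,\Phi_t(b). \qedhere
\]
\end{proof}

Every piece is emitted only once, so Lemma~\ref{lem:old}(ii) gives
\begin{equation}\label{eq:sum}
\sum_{a\le t<a+n}\Phi_t(a+n)\le Kn+\frac{53K^2n}{K}=54Kn .
\end{equation}
We now deduce that, although the offline schedule may process size $D$ in every slot, only size $O(\sqrt D)$ per slot becomes overdue on average.

\begin{lemma}[Overdue work]\label{lem:overdue}
The overdue pieces with $t^*\ge a$ and deadline at most $a+n$ have total size at most $648Kn$.
\end{lemma}

\begin{proof}
Fix $t\in[a,a+n)$. Those of the pieces that have $t^*=t$ form a round, and they are all pending after the sweep of slot $t$. By Lemma~\ref{lem:sweep}(ii), their size is at most $12\,\Phi_t(a+n)$. Now sum over $t$ and apply~\eqref{eq:sum}.
\end{proof}

\begin{lemma}[Density of the emitted rounds]\label{lem:density}
At most $\sigma n$ emitted rounds have their windows inside $[a,a+n)$.
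\end{lemma}

\begin{proof}
All these rounds are emitted in slots of $[a,a+n)$. If such a round comes from an inspection, with window $[t,t+N)$, then its pieces have deadline less than $t+2N\le a+2n$. The pieces of one job have distinct deadlines, so an inspected set $P$ contains at most $N$ of them. By Lemma~\ref{lem:crude}, Step 1(b) therefore emits at most $2\,\sz(P)+N$ rounds. We count four kinds of rounds.

\begin{itemize}
\item \emph{Rounds of the sweep.} By Lemma~\ref{lem:sweep}(i) and~\eqref{eq:sum}, there are at most $54Kn$.

\item \emph{Rounds of Step 1(a).} Each has size at least $K$. By Lemma~\ref{lem:old}(ii), applied with length $2n$, their total size is at most $106K^2n$. So there are at most $106Kn$.

\item \emph{Rounds of Step 1(b) with $N=1$ and $\sz(P)\le12K$.} There are at most $24K+1$ per slot, and hence at most $25Kn$.

\item \emph{Rounds of Step 1(b) with $\sz(P)>12KN$.} Consider one such inspection, in slot $t$. The call $\Find(P,K)$ has just failed, so every round contained in $P$ has size less than $3K$. The pieces of $P$ with $t^*\ge t$ lie in the offline rounds of the slots $[t,t+2N)$. Their size is thus at most $6KN<\sz(P)/2$. All other pieces of $P$ are overdue. The inspection emits at most $2\,\sz(P)+N\le3\,\sz(P)$ rounds, which is at most six times the size of the overdue pieces in $P$.

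It remains to add up these overdue pieces over all such inspections. They have deadline at most $a+2n$ and are emitted in slot $a$ or later. Those that arrive at time $a-8n$ or earlier have size at most $96Kn$, by Lemma~\ref{lem:old}(i) with length $2n$. The others have $t^*\ge a-8n$. Lemma~\ref{lem:overdue}, with start $a-8n$ and length $10n$, bounds their size by $6480Kn$. So there are at most $6\cdot6576\,Kn=39456\,Kn$ rounds of this kind.
\end{itemize}
The total is at most $39641\,Kn\le\sigma n$.
\end{proof}

\begin{theorem}\label{thm:speed}
Let $\J$ be a set of jobs with arbitrary integer execution times, and let $m\ge\OPT(\J)$ be given. The algorithm \emph{packing-via-weight$(m)$} computes online a feasible schedule, with preemption and migration, on $m$ machines with speed $O(\sqrt D)$.
\end{theorem}

\begin{proof}
Every piece is emitted in exactly one round, whose window lies inside the window of the piece. By Lemmas~\ref{lem:density} and~\ref{lem:edf}, every emitted round is executed inside its window.
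\end{proof}

\paragraph{Unit jobs with unknown optimum.}
For unit jobs, the $\sigma$ rounds of a slot can run side by side. Thus \emph{packing-via-weight$(m)$} becomes an algorithm with speed $1$ on $\sigma m$ machines. It is well defined also when $m<\OPT(\J)$, although it may then miss deadlines.

We guess $m$ by doubling, starting with $m=1$. Each guess has its own copy of the algorithm, on its own $\sigma m$ machines. When a batch of jobs arrives, we simulate the current copy to the end, with this batch added and with no further arrivals. If the simulation meets all deadlines, that copy receives the batch. Otherwise we double $m$, open an empty copy, and try again. Earlier copies keep running but receive no more jobs.

\begin{theorem}\label{thm:machines}
For unit jobs, this deterministic online algorithm meets all deadlines and uses $O(\sqrt D)\cdot\OPT(\J(t))$ machines up to any time $t$. Hence the optimal competitive factor for unit jobs with $D$ resources is $\Theta(\sqrt D)$, for deterministic and for randomized algorithms.
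\end{theorem}

\begin{proof}
After a copy has received its last batch, it behaves exactly as in its last successful simulation. So all deadlines are met.

The jobs of a simulation at time $t$ form a subset of $\J(t)$. By Theorem~\ref{thm:speed}, the simulation succeeds if $m\ge\OPT(\J(t))$. Once a job has arrived, the current guess is therefore less than $2\,\OPT(\J(t))$. The guesses are distinct powers of two, so all copies together use fewer than $4\sigma\cdot\OPT(\J(t))$ machines. The matching lower bound is Theorem~\ref{thm:lower}.
\end{proof}

In both algorithms, the number of pieces and the number of calls to $\Find$ are polynomial in the number of jobs and the largest deadline. By Lemma~\ref{lem:find}, for fixed $D$ the running time is polynomial in the input size and the number of slots.

\begin{corollary}\label{cor:batch}
Let the compatible sets be an arbitrary downward-closed family that contains all singletons and has no set of more than $D$ jobs. Suppose that the algorithm can test compatibility among the jobs that have arrived. Then the guarantees of Theorems~\ref{thm:speed} and~\ref{thm:machines} hold, and the order $\sqrt D$ is best possible for this class of families.
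\end{corollary}

\begin{proof}
With all weights equal to $1$, properties (W1)--(W3) hold, and $\Find$ can use exhaustive search. This gives the upper bounds. For the lower bound, take $\J^*$ and additionally forbid sets of more than $D$ jobs. The schedule of Lemma~\ref{lem:opt} puts at most $L^2\le D$ jobs on a machine, so it remains feasible, and the proof of Theorem~\ref{thm:lower} applies unchanged.
\end{proof}

\section{Conclusion}

On machines with $D$ resources, meeting all deadlines online costs a factor $\Theta(\sqrt D)$. For unit jobs this factor can be paid in machines, and for preemptive jobs of arbitrary integer length it can be paid in speed. We leave open whether $O(\sqrt D)$ times as many machines suffice for arbitrary preemptive jobs without extra speed. We also leave open the optimal factor when all demands are $0$ or $1$.

\end{document}
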